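# A short proof of network structure consistency under interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Directed Acyclic Graph (DAG) models allow observational and interventional measurements to be combined in learning a network. Castelletti and Peluso (2022, Proposition 3.3) state that, under a DAG-Wishart prior, posterior ratios vanish outside the true Markov equivalence class and tend to prior ratios inside it. We prove the first assertion, with rate $n^{-1/2}$, from a change of measure, a moment bound for one sample covariance matrix, and the volume of a ball. No marginal likelihood is evaluated or approximated in this argument. It uses an identifiability condition weaker than faithfulness, which we show cannot be omitted. The second assertion is false for the observational equivalence class. We prove that it holds exactly, at every sample size, on the interventional class, and that it cannot be extended further under a faithful distribution. All proofs are given in the Supplementary Material below.

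**Keywords:** Bayes factor; Change of measure; DAG-Wishart prior; Interventional data.

## 1 Introduction

### 1.1 Motivation and framework

A Bayesian procedure for structure learning should eventually discard every network that the data can distinguish from the true one. Castelletti and Peluso (2022), henceforth CP, study this question for Gaussian data collected under several interventions. Their main result on graph learning, Proposition 3.3, is the subject of this paper. We do not revisit their separate results on target identification.

A direct comparison of two marginal likelihoods is awkward in this setting. The graphs need not be nested or share an ordering, and each node is regressed on its parents using a different mixture of datasets. We instead regard the marginal likelihoods as probability measures and compare their masses on a single event. The event involves only the observational data, so the way in which a wrong graph fits the interventional data never has to be studied.

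### 1.2 Related works

CP extend DAG-Wishart conjugacy to several groups and then follow Cao et al. (2019) and Peluso and Consonni (2020), who analyse explicit marginal likelihoods. Castelletti and Peluso (2024) also derive a closed form, and obtain consistency together with score equivalence for DAGs that are equivalent after intervention. See also Mascaro and Castelletti (2023) for score equivalence. Our account of CP rests on their main text, and that of the 2024 paper on its abstract.

A second route uses likelihood expansions. Hauser and Bühlmann (2015) prove consistency of BIC, building on the theory of curved exponential families (Haughton, 1988), when each intervention has a positive limiting frequency. Lungu et al. (2026) use Laplace's method to obtain precise rates for two nodes. They show that a positive fraction of interventional data separates Markov equivalent graphs.

The closest ideas to ours come from a third route. Combining a test with a lower bound on prior mass goes back to Schwartz (1965). Comparisons of models through the prior masses of small neighbourhoods appear in Ghosal et al. (2008), who use tests built from entropy bounds, and in Marin et al. (2014), who treat Bayes factors based on summary statistics. We borrow this principle but use none of their theorems.

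On the graphical side, our identifiability condition, and the fact that faithfulness implies it, are in Raskutti and Uhler (2018). Our proof of score equivalence combines the factorization of Geiger and Heckerman (2002) with the Möbius inversion behind characteristic imsets (Hemmecke et al., 2010).

### 1.3 Contribution and structure of the paper

Our contribution is threefold. (i) We reduce consistency to two short lemmas. They need no conjugacy, Stirling formula, Laplace approximation, likelihood ratio asymptotics or entropy bounds, and one estimate covers both missing and superfluous edges. (ii) We give a direct proof of exact score equivalence on the interventional class. (iii) We show that the two places where our statement differs from the wording of CP are necessary corrections.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. Sections S1 and S2 of the Supplementary Material contain the complete proof of the main result. Section S3 justifies the corrections.

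## 2 Model formulation

### 2.1 Directed acyclic graphs and interventions

For a DAG $\mathcal D$ on $V=\{1,\dots,q\}$, write $|\mathcal D|$ for the number of edges, $\mathrm{pa}_{\mathcal D}(j)$ for the parents of $j$, and $\mathrm{fa}_{\mathcal D}(j)=\mathrm{pa}_{\mathcal D}(j)\cup\{j\}$. A *v-structure* is a configuration $u\to w\leftarrow v$ with $u,v$ non-adjacent. The *Markov equivalence class* $[\mathcal D_0]$ consists of the DAGs with the same skeleton and v-structures as $\mathcal D_0$ (Verma and Pearl, 1990).

Fix a family of targets $\mathcal I=\{I_1,\dots,I_K\}$, with $I_k\subseteq V$. An edge of $\mathcal D\in[\mathcal D_0]$ is *reversed* if it has the opposite orientation in $\mathcal D_0$. An edge *crosses* a set if exactly one of its endpoints lies in that set. The *interventional class* of Hauser and Bühlmann (2012) is
$$
[\mathcal D_0]_{\mathcal I}=\{\mathcal D\in[\mathcal D_0]:\text{ no reversed edge crosses any } I_k\}.
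$$

### 2.2 Gaussian DAG-models

The data matrix $\boldsymbol X$ has $n$ independent rows, of which $n^{(k)}$ belong to group $k$. Under $\mathcal D$, a row of group $k$ has density
$$
\prod_{j\notin I_k}\varphi\big(x_j\mid-\boldsymbol L_{\prec j]}^\top\boldsymbol x_{\mathrm{pa}_{\mathcal D}(j)},\sigma_j^2\big)\prod_{j\in I_k}\varphi\big(x_j\mid0,\phi_j^{(k)}\big),\tag{1}
$$
where $\varphi$ is the normal density and $\boldsymbol L_{\prec j]}=(L_{uj})_{u\in\mathrm{pa}_{\mathcal D}(j)}$. The observational parameter $\theta=(\sigma_j^2,\boldsymbol L_{\prec j]})_{j\in V}$ ranges over $\Theta_{\mathcal D}=(0,\infty)^q\times\mathbb R^{|\mathcal D|}$. A row with empty target has law $\mathcal N_q(\boldsymbol 0,\boldsymbol\Sigma(\theta))$. We put $\mathcal C_{\mathcal D}=\{\boldsymbol\Sigma(\theta):\theta\in\Theta_{\mathcal D}\}$.

The parameter is recovered by regression. With $Z=\mathrm{pa}_{\mathcal D}(j)$,
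$$
\boldsymbol L_{\prec j]}=-\boldsymbol\Sigma_{ZZ}^{-1}\boldsymbol\Sigma_{Zj},\qquad \sigma_j^2=\boldsymbol\Sigma_{jj|Z}:=\boldsymbol\Sigma_{jj}-\boldsymbol\Sigma_{jZ}\boldsymbol\Sigma_{ZZ}^{-1}\boldsymbol\Sigma_{Zj}.
$$
These formulas define a smooth map $\psi_{\mathcal D}$ from all positive definite matrices to $\Theta_{\mathcal D}$, and
$$
\psi_{\mathcal D}(\boldsymbol\Sigma(\theta))=\theta.\tag{2}
$$

### 2.3 Priors on parameters and DAGs

The DAG-Wishart prior $\Pi_{\mathcal D}$ has a positive definite hyperparameter $\boldsymbol U$ and shapes $a_j^{\mathcal D}>0$. Independently across nodes, again with $Z=\mathrm{pa}_{\mathcal D}(j)$,
$$
\sigma_j^2\sim\text{I-Ga}\big(\tfrac12a_j^{\mathcal D},\tfrac12\boldsymbol U_{jj|Z}\big),\qquad
\boldsymbol L_{\prec j]}\mid\sigma_j^2\sim\mathcal N\big(-\boldsymbol U_{ZZ}^{-1}\boldsymbol U_{Zj},\ \sigma_j^2\boldsymbol U_{ZZ}^{-1}\big).\tag{3}
$$
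CP take $\boldsymbol U=g\boldsymbol I_q$. The variances $\phi_j^{(k)}$ are independent of $\theta$ and have proper priors that do not depend on $\mathcal D$. Each DAG has prior probability $p(\mathcal D)>0$.

## 3 Theoretical properties of graph learning

Let $\bar P$ be the law of the data generated from (1) with DAG $\mathcal D_0$ and parameter $\theta_0$, and let $\boldsymbol\Sigma_0$ be the true observational covariance. The dimension, targets, true parameters and priors are fixed as $n\to\infty$. Writing $m$ for the marginal likelihood,
$$
BF_{\mathcal D,\mathcal D_0}=\frac{m(\boldsymbol X\mid\mathcal D,\mathcal I)}{m(\boldsymbol X\mid\mathcal D_0,\mathcal I)},\qquad
\frac{p(\mathcal D\mid\boldsymbol X,\mathcal I)}{p(\mathcal D_0\mid\boldsymbol X,\mathcal I)}=BF_{\mathcal D,\mathcal D_0}\,\frac{p(\mathcal D)}{p(\mathcal D_0)}.
$$
Put $\tilde n_j=\sum_{k:j\in I_k}n^{(k)}$ and $n_j^*=n-\tilde n_j$. The conditions of CP are:

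- **(a)** $a_j^{\mathcal D}=a+|\mathrm{pa}_{\mathcal D}(j)|-q+1$, where $a>q-1$;
- **(b)** $\tilde n_j=o(n_j^*)$ for every $j$;
- **(c)** every pair of nodes is disjoint from some target.

Under (b), each group with a non-empty target has size $o(n)$. Hence all but $o(n)$ rows are observational, and (c) is automatic.

Our first result bounds every Bayes factor without any identifiability assumption.

**Proposition 3.1.** *Assume (b). For every DAG $\mathcal D$,*
$$
BF_{\mathcal D,\mathcal D_0}=O_{\bar P}\big(n^{(|\mathcal D_0|-|\mathcal D|)/2}\big).
$$
*If $\boldsymbol\Sigma_0\notin\mathcal C_{\mathcal D}$, then $BF_{\mathcal D,\mathcal D_0}=O_{\bar P}(n^{-r})$ for every $r>0$.*

*Proof.* See Section S1.

To pass to consistency, the distribution must single out the true class. We use the sparsest Markov representation condition:

- **(d)** if $\boldsymbol\Sigma_0\in\mathcal C_{\mathcal D}$ and $\mathcal D\notin[\mathcal D_0]$, then $|\mathcal D|>|\mathcal D_0|$.

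The usual assumption is that $\boldsymbol\Sigma_0$ is *faithful* to $\mathcal D_0$, meaning that every conditional independence of $\mathcal N_q(\boldsymbol 0,\boldsymbol\Sigma_0)$ is a d-separation in $\mathcal D_0$. The following is our main result.

**Proposition 3.2.** *Assume (a) and (b).*

*i) If (d) holds, and in particular if $\boldsymbol\Sigma_0$ is faithful to $\mathcal D_0$, then*
$$
\max_{\mathcal D\notin[\mathcal D_0]}\frac{p(\mathcal D\mid\boldsymbol X,\mathcal I)}{p(\mathcal D_0\mid\boldsymbol X,\mathcal I)}=O_{\bar P}(n^{-1/2}).
$$

*ii) For every $\mathcal D\in[\mathcal D_0]_{\mathcal I}$ and every dataset,*
$$
\frac{p(\mathcal D\mid\boldsymbol X,\mathcal I)}{p(\mathcal D_0\mid\boldsymbol X,\mathcal I)}=\frac{p(\mathcal D)}{p(\mathcal D_0)}.
$$

*Proof.* See Section S2.

The statement in CP does not list (d), and it asserts ii), as a limit, on all of $[\mathcal D_0]$. The next result shows that both changes are needed.

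**Proposition 3.3.**

*i) If all targets are empty and (d) fails, the maximum in Proposition 3.2 i) does not tend to zero in probability.*

*ii) Assume (b), and let $\boldsymbol\Sigma_0$ be faithful to $\mathcal D_0$. If $\mathcal D\in[\mathcal D_0]$ has a reversed edge crossing $I_k$, and $n^{(k)}\to\infty$, then $BF_{\mathcal D,\mathcal D_0}\xrightarrow{\bar P}0$.*

*Proof.* See Section S3.

Condition (d) can fail even when all edge coefficients are non-zero. Take $X_1=\varepsilon_1$, $X_2=X_1+\varepsilon_2$ and $X_3=X_2-X_1+\varepsilon_3$, with independent standard normal errors. The true DAG has three edges. However, $X_1$ and $X_3$ are independent, so the distribution also factorizes over $1\to2\leftarrow3$.

For a counterexample to the second assertion of CP, let $\mathcal D_0$ be $1\to2$ with a non-zero coefficient, and let $\mathcal D$ be $2\to1$. Take $I_1=\emptyset$, $I_2=\{2\}$, $n^{(2)}=\lfloor\sqrt n\rfloor$ and shapes as in (a). Conditions (a)–(d) hold and $\mathcal D\in[\mathcal D_0]$, yet the Bayes factor tends to zero rather than one. The variables are independent in the second group, whereas $\mathcal D$ predicts that the regression of $X_1$ on $X_2$ persists there.

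One may instead read the equivalence class in CP as the interventional one. Under (a), (b), faithfulness and diverging group sizes, Propositions 3.2 and 3.3 ii) together prove both of their assertions with $[\mathcal D_0]_{\mathcal I}$ in place of $[\mathcal D_0]$.

## 4 Discussion

Consistency here is a comparison of volumes. The true graph gives prior mass of order $n^{-(q+|\mathcal D_0|)/2}$ to parameters that the data cannot distinguish from the truth. A competitor must at least reproduce the observational covariance to within about $n^{-1/2}$. Either it cannot, or it pays a factor $n^{-1/2}$ for each additional edge.

The proof of Proposition 3.2 i) uses only that the priors are proper with continuous positive densities, and that the fraction of observational rows stays away from zero. It therefore also covers non-conjugate priors and designs with a non-vanishing share of interventional rows. The DAG-Wishart form and (a) matter only for the identity in part ii). Like the statement in CP, our results concern a fixed number of nodes. They do not replace the high-dimensional results cited in Section 1.2.

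## SUPPLEMENTARY MATERIAL

Norms are Euclidean for vectors and operator norms for matrices. Constants $C$ do not depend on $n$. We write $BF=BF_{\mathcal D,\mathcal D_0}$ and $d_0=q+|\mathcal D_0|$.

### S1 Proof of Proposition 3.1

The second product in (1) contributes the same factor to every marginal likelihood. We may therefore fix the $\phi_j^{(k)}$ at their true values without changing $BF$. For $\theta\in\Theta_{\mathcal D}$, let $P_\theta$ be the resulting law of $\boldsymbol X$. Then
$$
BF=\frac{dM_{\mathcal D}}{dM_{\mathcal D_0}},\qquad\text{where } M_{\mathcal D}=\int P_\theta\,\Pi_{\mathcal D}(d\theta).
$$

**Lemma S1.** *For every $\epsilon>0$ there is $c>0$ such that, for all $n$, all $\lambda>0$ and all events $A$,*
$$
\bar P(BF>\lambda)\le\epsilon+\bar P(A^c)+\frac{n^{d_0/2}M_{\mathcal D}(A)}{c\lambda}.
$$

*Proof.* In each group, the Kullback–Leibler divergence between the true law of a row and its law under $\theta\in\Theta_{\mathcal D_0}$ is smooth in $\theta$, with minimum zero at $\theta_0$. Summing over rows gives $\mathrm{KL}(\bar P,P_\theta)\le Cn\|\theta-\theta_0\|^2$ near $\theta_0$.

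Pinsker's inequality states that $|\bar P(B)-P_\theta(B)|\le(\mathrm{KL}/2)^{1/2}$ for every event $B$. For small $\delta>0$, this is at most $\epsilon$ on the ball $\|\theta-\theta_0\|\le\delta/\sqrt n$. The prior density is continuous and positive, so the ball has prior mass at least $cn^{-d_0/2}$. With $B=A\cap\{BF>\lambda\}$,
$$
M_{\mathcal D}(A)\ \ge\ M_{\mathcal D}(B)\ \ge\ \lambda M_{\mathcal D_0}(B)\ \ge\ \lambda cn^{-d_0/2}\big(\bar P(B)-\epsilon\big).
$$
Finally, $\bar P(BF>\lambda)\le\bar P(B)+\bar P(A^c)$. ∎

We now choose the event. By (b), the number $N$ of observational rows is at least $n/2$ for large $n$. Let $\boldsymbol S$ be the average of $\boldsymbol x\boldsymbol x^\top$ over these rows, and put
$$
A_R=\{\|\boldsymbol S-\boldsymbol\Sigma_0\|\le R/\sqrt n\}.
$$
Under $P_\theta$ we can write $\boldsymbol S=\boldsymbol\Sigma^{1/2}\boldsymbol W\boldsymbol\Sigma^{1/2}$, where $\boldsymbol\Sigma=\boldsymbol\Sigma(\theta)$ and $\boldsymbol W$ is the corresponding average for $N$ independent standard normal vectors. The law of $T=\|\boldsymbol W-\boldsymbol I_q\|$ does not depend on $\theta$, and
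$$
\|\boldsymbol S-\boldsymbol\Sigma\|\le T\|\boldsymbol\Sigma\|,\qquad \mathbb E\,T^s=O(n^{-s/2})\quad\text{for every }s>0.\tag{4}
$$
For the moment bound, note that each entry of $N(\boldsymbol W-\boldsymbol I_q)$ is a sum of $N$ i.i.d. centred variables with all moments finite. In the expansion of its $2r$-th power, only $O(N^r)$ terms have non-zero mean. This gives even $s$, and Jensen's inequality gives the rest.

**Lemma S2.** *Let $s>0$, and let $\Pi$ be a measure on $\Theta_{\mathcal D}$ of mass at most one such that*
$$
\Pi(\|\boldsymbol\Sigma(\theta)-\boldsymbol\Sigma_0\|\le t)=O(t^s)\quad\text{as }t\to0.\tag{5}
$$
*Then $\int P_\theta(A_R)\,\Pi(d\theta)=O(n^{-s/2})$ for each fixed $R>0$.*

*Proof.* Since $\Pi$ is finite, the left side of (5) is at most $Ct^s$ for all $t>0$. On $A_R\cap\{T\le1/2\}$, (4) gives
$$
\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|\le R/\sqrt n+T\|\boldsymbol\Sigma\|\le R/\sqrt n+T\|\boldsymbol\Sigma_0\|+\tfrac12\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|.
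$$
Integrating first over $\theta$ with $\boldsymbol W$ fixed, and then using (4) and Markov's inequality,
$$
\int P_\theta(A_R)\,\Pi(d\theta)\le\mathbb P(T>1/2)+C\,\mathbb E\big(2R/\sqrt n+2T\|\boldsymbol\Sigma_0\|\big)^s=O(n^{-s/2}).\qquad∎
$$

*Proof of Proposition 3.1.* The map $\psi_{\mathcal D}$ is Lipschitz near $\boldsymbol\Sigma_0$. By (2), for small $t$ the set in (5) lies in the ball of radius $Ct$ about $\theta_*=\psi_{\mathcal D}(\boldsymbol\Sigma_0)$. The prior density is bounded there, so $\Pi_{\mathcal D}$ satisfies (5) with $s=q+|\mathcal D|$. If $\boldsymbol\Sigma_0\notin\mathcal C_{\mathcal D}$, then $\boldsymbol\Sigma(\theta_*)\ne\boldsymbol\Sigma_0$. By continuity the set is then empty for small $t$, and (5) holds for every $s$.

Given $\epsilon$, use (4) to choose $R$ with $\bar P(A_R^c)\le\epsilon$ for large $n$. The two lemmas give, for every $\kappa>0$,
$$
\limsup_n\ \bar P\big(BF>\kappa\, n^{(d_0-s)/2}\big)\le2\epsilon+C_\epsilon/\kappa.
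$$
Hence $BF=O_{\bar P}(n^{(d_0-s)/2})$, which proves both claims. ∎

### S2 Proof of Proposition 3.2

*Proof of part i).* By (d), each $\mathcal D\notin[\mathcal D_0]$ has $|\mathcal D|\ge|\mathcal D_0|+1$ or $\boldsymbol\Sigma_0\notin\mathcal C_{\mathcal D}$. In both cases Proposition 3.1 gives $BF=O_{\bar P}(n^{-1/2})$. There are finitely many DAGs, so the bound on the maximum follows.

It remains to check that faithfulness implies (d). Let $\boldsymbol\Sigma_0\in\mathcal C_{\mathcal D}$ with $|\mathcal D|\le|\mathcal D_0|$. Take $u,v$ non-adjacent in $\mathcal D$, with $u$ before $v$ in a topological order of $\mathcal D$. Then $X_u$ and $X_v$ are independent given $X_Z$, where $Z=\mathrm{pa}_{\mathcal D}(v)$. So $Z$ d-separates $u$ and $v$ in $\mathcal D_0$, and they are non-adjacent there too. The edge count now forces the skeletons to coincide.

For such $u,v$ and a common neighbour $w$, the set $Z$ blocks the path $u-w-v$ in $\mathcal D_0$. Thus $w$ is a collider on this path in $\mathcal D_0$ exactly when $w\notin Z$. The same holds in $\mathcal D$, because $w\notin Z$ means that $w$ comes after $v$, and hence after $u$. The v-structures agree, so $\mathcal D\in[\mathcal D_0]$. ∎

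Part ii) rests on a combinatorial identity.

**Lemma S3.** *Let $\mathcal G,\mathcal G'$ be Markov equivalent. Let $F_1,\dots,F_q$ be real functions on the subsets of $V$, with $F_u=F_v$ whenever $u$ and $v$ are joined by an edge oriented differently in the two graphs. Then*
$$
\sum_j\{F_j(\mathrm{fa}(j))-F_j(\mathrm{pa}(j))\}
$$
*has the same value for $\mathcal G$ and $\mathcal G'$.*

*Proof.* Define $h_j$ recursively by $F_j(B)=\sum_{Z\subseteq B}h_j(Z)$. The displayed quantity is the sum of $h_j(Z)$ over pairs with $j\in Z\subseteq\mathrm{fa}(j)$. Call such a $j$ the *head* of $Z$. By acyclicity a set has at most one head.

Suppose $Z$ has head $u$ in $\mathcal G$, and let $v$ be the last element of $Z$ in a topological order of $\mathcal G'$. Then $v$ is adjacent to every other $w\in Z$. This is clear if $u\in\{v,w\}$. Otherwise non-adjacency would make $w\to u\leftarrow v$ a v-structure of $\mathcal G$, hence of $\mathcal G'$, contradicting the choice of $v$.

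So $v$ is the head of $Z$ in $\mathcal G'$. Either $u=v$ or their edge is oriented differently, and in both cases $h_u(Z)=h_v(Z)$. By symmetry, the two sums agree term by term. ∎

*Proof of part ii).* Fix $j$ and put $Z=\mathrm{pa}_{\mathcal D}(j)$. Let $\boldsymbol Y$ consist of the $\nu=n_j^*$ rows in which $j$ is not a target, and let $\tilde{\boldsymbol U}=\boldsymbol U+\boldsymbol Y^\top\boldsymbol Y$. A Gaussian integral followed by a gamma integral against (3) shows that these rows contribute, at node $j$, the factor
$$
\pi^{-\nu/2}\,\frac{\Gamma((a_j^{\mathcal D}+\nu)/2)}{\Gamma(a_j^{\mathcal D}/2)}\,
\frac{|\boldsymbol U_{ZZ}|^{1/2}}{|\tilde{\boldsymbol U}_{ZZ}|^{1/2}}\,
\frac{(\boldsymbol U_{jj|Z})^{a_j^{\mathcal D}/2}}{(\tilde{\boldsymbol U}_{jj|Z})^{(a_j^{\mathcal D}+\nu)/2}}.
$$
Here bars around a matrix denote its determinant, equal to one for an empty matrix. Each Schur complement is the determinant on $\mathrm{fa}_{\mathcal D}(j)$ divided by the determinant on $Z$. By (a), the factor therefore equals $\exp\{F_j(\mathrm{fa}_{\mathcal D}(j))-F_j(\mathrm{pa}_{\mathcal D}(j))\}$, where
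$$
e^{F_j(B)}=\frac{|\boldsymbol U_{BB}|^{(a-q+|B|)/2}}{|\tilde{\boldsymbol U}_{BB}|^{(a-q+|B|+\nu)/2}}\prod_{i=1}^{|B|}\frac{\Gamma((a-q+i+\nu)/2)}{\pi^{\nu/2}\,\Gamma((a-q+i)/2)}.
$$
The function $F_j$ does not depend on the DAG, and depends on $j$ only through $\{k:j\notin I_k\}$. For $\mathcal D\in[\mathcal D_0]_{\mathcal I}$, this set is the same at both ends of each reversed edge. Lemma S3 gives $BF=1$. ∎

### S3 Proof of Proposition 3.3

*Proof of part i).* Take $\mathcal D\notin[\mathcal D_0]$ with $\boldsymbol\Sigma_0\in\mathcal C_{\mathcal D}$ and $|\mathcal D|\le|\mathcal D_0|$. Since all targets are empty, $\bar P$ is also generated by $\mathcal D$. Proposition 3.1 with the graphs exchanged gives $1/BF=O_{\bar P}(1)$, so $BF$ cannot tend to zero. ∎

*Proof of part ii).* We first show that $\mathcal D$ predicts the wrong law for group $k$, and then apply Lemmas S1 and S2.

**Step 1.** Let $f$ denote the density of $\mathcal N_q(\boldsymbol 0,\boldsymbol\Sigma_0)$, and also its marginals and conditionals. For $\mathcal G\in[\mathcal D_0]$ and $J\subseteq V$, define the function of $\boldsymbol x$
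$$
Q_J(\mathcal G)=\sum_{j\in J}\log f(x_j\mid\boldsymbol x_{\mathrm{pa}_{\mathcal G}(j)}).
$$
Apply Lemma S3 with $F_j(B)=\mathbb 1\{j\in J\}\log f(\boldsymbol x_B)$. It shows that two graphs in $[\mathcal D_0]$ have the same $Q_J$ if they agree on the edges crossing $J$. In particular $Q_V(\mathcal G)=\log f$, so $\theta_*=\psi_{\mathcal D}(\boldsymbol\Sigma_0)$ satisfies $\boldsymbol\Sigma(\theta_*)=\boldsymbol\Sigma_0$.

We claim conversely that if $Q_J(\mathcal G)=Q_J(\mathcal D_0)$, then no reversed edge of $\mathcal G$ crosses $J$. We use induction on the number of reversed edges, the case of none being trivial. Label the nodes in a topological order of $\mathcal D_0$, and let $v$ be the largest endpoint of a reversed edge. Since $Q_J+Q_{V\setminus J}=\log f$, we may replace $J$ by its complement if necessary and assume $v\notin J$.

Nodes above $v$ have the same parents in both graphs. The coefficient of $x_v^2$ in $Q_J(\mathcal G)-Q_J(\mathcal D_0)$ is therefore
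$$
-\sum_{j\in J:\ j<v,\ v\in\mathrm{pa}_{\mathcal G}(j)}\frac{L_{vj}^2}{2\sigma_j^2},
$$
with parameters $\psi_{\mathcal G}(\boldsymbol\Sigma_0)$. Each $L_{vj}$ here is non-zero, because faithfulness excludes conditional independence of adjacent nodes. The coefficient vanishes, so the sum is empty. Thus no reversed edge at $v$ crosses $J$.

Turn back all reversed edges at $v$ to obtain $\mathcal G'$. This graph agrees with $\mathcal G$ on $\{1,\dots,v-1\}$, and all its other edges point upwards, as in $\mathcal D_0$. Hence it is acyclic. Its v-structures with collider below $v$ are those of $\mathcal G$ within $\{1,\dots,v-1\}$, and the others are those of $\mathcal D_0$. So $\mathcal G'\in[\mathcal D_0]$. No edge crossing $J$ was changed, so $Q_J(\mathcal G')=Q_J(\mathcal G)=Q_J(\mathcal D_0)$. The induction hypothesis for $\mathcal G'$ proves the claim.

**Step 2.** Let $\boldsymbol\Sigma_k(\theta)$ be the covariance of a row of group $k$ under $(\mathcal D,\theta)$, and let $\boldsymbol\Sigma_{0k}$ be the true one. The claim with $J=V\setminus I_k$, together with (1), gives $\boldsymbol\Sigma_k(\theta_*)\ne\boldsymbol\Sigma_{0k}$. Choose $\eta>0$ and a compact ball $H\subset\Theta_{\mathcal D}$ about $\theta_*$ on which $\|\boldsymbol\Sigma_k(\theta)-\boldsymbol\Sigma_{0k}\|\ge2\eta$.

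Let $A'$ be the event that the average of $\boldsymbol x\boldsymbol x^\top$ in group $k$ lies within $\eta$ of $\boldsymbol\Sigma_{0k}$. Since $n^{(k)}\to\infty$, Chebyshev's inequality gives
$$
\bar P(A')\to1,\qquad \rho_n:=\sup_{\theta\in H}P_\theta(A')\to0.
$$
As $I_k\ne\emptyset$, the events $A'$ and $A_R$ involve different rows and are independent under each $P_\theta$. Hence
$$
M_{\mathcal D}(A_R\cap A')\le\rho_nM_{\mathcal D}(A_R)+\int_{H^c}P_\theta(A_R)\,\Pi_{\mathcal D}(d\theta).
$$
Because $|\mathcal D|=|\mathcal D_0|$, Section S1 gives $M_{\mathcal D}(A_R)=O(n^{-d_0/2})$. On $H^c$, the matrix $\boldsymbol\Sigma(\theta)$ stays away from $\boldsymbol\Sigma_0$, by (2) and continuity of $\psi_{\mathcal D}$. So Lemma S2 applies to the last integral with every $s$, and
$$
M_{\mathcal D}(A_R\cap A')=o(n^{-d_0/2}).
$$
Choose $R$ as in Section S1 and apply Lemma S1 with $A=A_R\cap A'$. This gives $\limsup_n\bar P(BF>\lambda)\le2\epsilon$ for all $\lambda,\epsilon>0$. ∎
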